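\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\assign}{\ \text{:--}\ }
\newcommand{\ALL}{\mathsf{ALL}}
\newcommand{\UN}{\mathsf{UN}}
\newcommand{\why}{\mathsf{why}}
\newcommand{\DWP}{\star\text{-}\mathsf{DiverseWhyProvenance}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}\ }

\title{A Direct Proof that Diverse Why-Provenance is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The why-provenance of an answer to a Datalog query consists of the sets of database facts from which the answer is derived. Calautti, Milani, and Pieris showed that choosing $k$ such sets with the largest sum of pairwise symmetric differences is NP-hard, with $k$ part of the input, already for a fixed query with one rule. Their result covers both arbitrary and unambiguous proof trees. Their proof transfers an earlier hardness theorem about diverse query answers. We give a short proof by a single reduction from SAT, which uses no other hardness result and no intermediate problem. It also needs a smaller rule, with three binary body atoms. For single-rule queries with at most two body atoms, a known graph algorithm solves the problem in polynomial time, so three atoms is the minimum unless $\mathrm{P}=\mathrm{NP}$.
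\end{abstract}

\section{Introduction}\label{sec:intro}

Datalog is the standard rule-based language for recursive database queries~\cite{AHV95}. An answer to a Datalog query can be explained by listing the database facts used in one of its proof trees, and the family of all such explanations is the why-provenance of the answer~\cite{BKT01}. One may admit all proof trees, or only the unambiguous ones, which derive each fact in a single way~\cite{CLPS24}. In both cases there may be too many explanations to inspect. Calautti, Milani, and Pieris~\cite{CMP26} therefore proposed to return $k$ of them that are as far apart as possible, in the sense of the sum of the sizes of their pairwise symmetric differences.

Their complexity theorem~\cite[Theorem~4.1]{CMP26} says that this task is NP-hard for a fixed query with a single rule, for either class of proof trees. It is the reason for the ILP-based algorithms in the rest of their paper, and it is the result that we reprove here.

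The existing proof is a chain of reductions. It starts from independent set in graphs of degree at most three. Merkl, Pichler, and Skritek~\cite[Theorem~3.13]{MPS25} reduce that problem to the selection of tuples with large Hamming diversity. The authors of~\cite{CMP26} then turn $5$-tuples into explanations, using a rule with six body atoms, and convert one diversity measure into the other. The combinatorial work is thus done by the imported results. This raises our first question.

\medskip
\noindent\textit{\textbf{Question 1.} Is there a short proof that starts from SAT and imports nothing else?}
\medskip

We give one, for the rule
\[
R \assign A(x,y),\,B(x,z),\,C(y,z).
\]
All its explanations have three facts. Hence, if there are $k$ pairwise disjoint explanations, every optimal solution is pairwise disjoint. We take $k$ to be the number of $A$-facts, so that disjointness forces each $A$-fact to choose a value for $z$. These choices spell out a satisfying assignment. Apart from the remark on equal sizes, the argument involves no distances.

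The ingredients have clear precedents. The link between diversity and disjointness for sets of equal size is Observation~1 of Hanaka et al.~\cite{Hanaka23}, and the idea of forcing all distances to be maximal also appears in~\cite{MPS25}. Disjoint explanations for our rule are edge-disjoint triangles in a tripartite graph. Finding these is known to be hard~\cite{Col84,Hol81}, although we do not use this fact. Our cyclic encoding of a truth value adapts the textbook truth-setting component for three-dimensional matching~\cite{GJ79}, and cycles of triangles were used for the resilience of the same query in~\cite{FGIM15}. Finally, Shida et al.~\cite[Theorem~6.1]{Shida24} obtain hardness of Hamming diversity from three-dimensional matching. This could replace the use of~\cite{MPS25} in~\cite{CMP26}, but it would still leave a chain of reductions. What we contribute is one short construction that takes the place of the whole chain.

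Since the rule has shrunk from six body atoms to three, a second question arises.

\medskip
\noindent\textit{\textbf{Question 2.} Can a single rule with fewer body atoms be hard?}
\medskip

It cannot, unless $\mathrm{P}=\mathrm{NP}$. This follows from an algorithm of Apollonio and Seb\H{o}~\cite{AS09}, and it plays no role in the hardness proof.

\runin{Roadmap.} Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:diverse} defines the problem. Sections~\ref{sec:hard} and~\ref{sec:two} answer the two questions, and Section~\ref{sec:concl} concludes. The complete hardness proof is in Appendix~\ref{app:hard}, and the algorithm is in Appendix~\ref{app:two}.

\section{Preliminaries}\label{sec:prelim}

We use the definitions of~\cite{CMP26}, and write $[n]$ for $\{1,\ldots,n\}$.

\runin{Databases and Datalog Queries.} A \emph{fact} is an atom whose arguments are constants, and a \emph{database} is a finite set of facts. A \emph{rule} has the form
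\[
R_0(\bar x_0) \assign R_1(\bar x_1),\ldots,R_r(\bar x_r),
\]
where $r\ge1$, the atoms contain only variables, and every variable of the \emph{head} (on the left) occurs in the \emph{body} (on the right). An \emph{instance} of the rule replaces its variables by constants. A \emph{Datalog query} is a pair $Q=(\Sigma,R)$, where $\Sigma$ is a finite set of rules and $R$ is the predicate of some head. Input databases use only \emph{extensional} predicates, that is, predicates of $\Sigma$ that occur in no head.

\begin{definition}[\textbf{Proof Tree}]
A \emph{proof tree} of a fact $\alpha$ w.r.t.\ a database $D$ and a set of rules $\Sigma$ is a finite rooted tree labeled with facts such that:
\begin{enumerate}
\item the root is labeled with $\alpha$;
\item the leaves are labeled with facts of $D$;
\item each inner node is labeled with the head of an instance of a rule of $\Sigma$, and its children are labeled with the body atoms of that instance, one child per atom.
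\end{enumerate}
Its \emph{support} is the set of labels of its leaves. It is \emph{unambiguous} if any two nodes with the same label are the roots of isomorphic labeled subtrees.
\end{definition}

\section{Diverse Why-Provenance}\label{sec:diverse}

Let $Q=(\Sigma,R)$. We write $\why_{\ALL}(\bar t,D,Q)$ for the family of supports of proof trees of $R(\bar t)$ w.r.t.\ $D$ and $\Sigma$, and $\why_{\UN}(\bar t,D,Q)$ for the family of supports of the unambiguous ones. Their members are called \emph{explanations}. The \emph{diversity} of a set of $k$ explanations is
\[
\delta(\{D_1,\ldots,D_k\})\ =\ \sum_{1\le i<j\le k}|D_i\mathbin{\triangle}D_j|,
\]
where $\triangle$ is symmetric difference. Each fixed query $Q$ and each $\star\in\{\ALL,\UN\}$ give the following problem.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & $\DWP[Q]$\\[1mm]
{\small INPUT}: & A database $D$, a tuple $\bar t$ of constants of $D$, and an integer $k>0$\\[1mm]
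{\small OUTPUT}: & A $k$-element subset of $\why_\star(\bar t,D,Q)$ of maximum diversity,\\
& or \textbf{fail} if there are fewer than $k$ explanations
\end{tabular}}
\end{center}

As in~\cite{CMP26}, NP-hardness of this search problem refers to polynomial-time Turing reductions. Our reductions call the oracle once, with $k\le|D|$, so it does not matter whether $k$ is written in unary or in binary.

\section{Hardness via Disjoint Explanations}\label{sec:hard}

Call a query \emph{simple} if it has a single rule $R\assign R_1(\bar x_1),\ldots,R_r(\bar x_r)$, where $R$ has arity zero and the predicates $R,R_1,\ldots,R_r$ are pairwise distinct. A \emph{match} in $D$ is a subset of $D$ that is the body of an instance of this rule. An optimal solution reveals whether $k$ matches can be chosen without overlap.

\begin{lemma}\label{lem:disjoint}
Let $Q$ be a simple query and $\star\in\{\ALL,\UN\}$. A database $D$ contains $k$ pairwise disjoint matches iff the output of $\DWP[Q]$ on $(D,(),k)$ consists of $k$ pairwise disjoint sets. This holds whichever optimal solution is returned.
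\end{lemma}

It remains to express satisfiability through disjoint matches. We give each variable a cycle of matches, of which exactly one half must be chosen. Each clause then needs a match that avoids the chosen halves. This yields Theorem~4.1 of~\cite{CMP26}, with one explicit query for both classes of proof trees.

\begin{theorem}\label{thm:main}
Let $Q_\triangle$ be the Datalog query with the single rule
\[
R \assign A(x,y),\,B(x,z),\,C(y,z).
\]
For each $\star\in\{\ALL,\UN\}$, the problem $\DWP[Q_\triangle]$ is NP-hard.
\end{theorem}

\runin{A Shortcut with Four Body Atoms.} If one is willing to start from three-dimensional matching and to accept a larger rule, then Lemma~\ref{lem:disjoint} gives Theorem~4.1 of~\cite{CMP26} at once. In that NP-complete problem~\cite{Karp72}, we are given $U\subseteq T^3$ for a non-empty finite set $T$, and ask for $|T|$ triples of $U$ no two of which agree in any coordinate. Take the rule
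\[
R\assign P(x,y,z),\,P_1(x),\,P_2(y),\,P_3(z),
\]
the database $\{P(\bar u)\mid\bar u\in U\}\cup\{P_i(a)\mid i\in[3],\,a\in T\}$, and $k=|T|$. The matches are the sets $\{P(a,b,c),P_1(a),P_2(b),P_3(c)\}$ with $(a,b,c)\in U$. Two of them are disjoint iff their triples agree in no coordinate, so Lemma~\ref{lem:disjoint} finishes the argument. This shortcut combines the shape of the rule in~\cite{CMP26} with the source problem of~\cite{Shida24}, and skips the Hamming distance. The proof of Theorem~\ref{thm:main} does not depend on it.

\section{Rules with Two Body Atoms}\label{sec:two}

When explanations have at most two facts, they can be viewed as the edges of a graph, and diversity becomes a concave function of the degrees. Hanaka et al.~\cite[Section~4.3]{Hanaka23} treat diverse minimum cuts of size two in this way. The same device shows that the number of body atoms in Theorem~\ref{thm:main} cannot be lowered unless $\mathrm{P}=\mathrm{NP}$.

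\begin{proposition}\label{pro:two}
Let $Q$ be a Datalog query with a single rule that has at most two body atoms. For each $\star\in\{\ALL,\UN\}$, the problem $\DWP[Q]$ can be solved in polynomial time.
\end{proposition}

\section{Conclusion}\label{sec:concl}

The NP-hardness of diverse why-provenance follows from one reduction from SAT to the search for disjoint explanations. The rule it uses has three body atoms, the fewest possible for a single-rule query unless $\mathrm{P}=\mathrm{NP}$. A natural next step is to classify all single-rule queries by the data complexity of the problem.

\appendix

\section{Proofs of Section~\ref{sec:hard}}\label{app:hard}

\subsection{Proof of Lemma~\ref{lem:disjoint}}

Since $R\notin D$ and no body predicate occurs in a head, the proof trees of $R$ are exactly the trees with root $R$ whose children are leaves labeled with the facts of a match. Their labels are pairwise distinct, so they are unambiguous. Thus, for both values of $\star$, the explanations are the matches.

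Every match has exactly $r$ facts, one per body predicate. Two matches therefore have a symmetric difference of size at most $2r$, with equality iff they are disjoint. So $k$ matches have diversity at most $2r\binom{k}{2}$, with equality iff they are pairwise disjoint. If $D$ contains $k$ pairwise disjoint matches, then the output attains this bound, and hence is pairwise disjoint. The converse is immediate.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We reduce from satisfiability of CNF formulas, which is NP-complete~\cite{Cook71,Karp72}. Let $\varphi$ have the set of variables $V$ and the non-empty clauses $c_1,\ldots,c_m$. Repeating a clause if necessary, we assume that $m\ge2$. Indices are cyclic, so $m+1$ stands for $1$.

\runin{The Reduction.} We use pairwise distinct constants $v$, $j$, $c_j$, and $v_j$, for $v\in V$ and $j\in[m]$. For a literal $\ell$, let
\[
\ell_j=v_j\ \text{ if }\ell=v,\qquad\qquad \ell_j=v_{j+1}\ \text{ if }\ell=\neg v .
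\]
As $m\ge2$, changing only $\ell$, or only $j$, changes the constant $\ell_j$. Let $D$ be the union, over all $j\in[m]$, of the sets
\begin{align*}
X(\ell,j)&=\{A(v,j),\ B(v,\ell_j),\ C(j,\ell_j)\} &&\text{for } v\in V \text{ and } \ell\in\{v,\neg v\},\\
Y(\ell,j)&=\{A(c_j,j),\ B(c_j,\ell_j),\ C(j,\ell_j)\} &&\text{for } \ell\in c_j .
\end{align*}
Let $k=(|V|+1)m$, which is the number of $A$-facts in $D$. We call the oracle on $(D,(),k)$, and accept iff it returns $k$ pairwise disjoint sets.

\runin{Running Time.} The database has $O(k)$ facts. Building it and inspecting the output take polynomial time.

\runin{Correctness.} The sets $X(\ell,j)$ and $Y(\ell,j)$ are matches, and there are no others. Indeed, the facts $A(v,j),B(v,z),C(j,z)$ all lie in $D$ only if $z\in\{v_j,v_{j+1}\}$, and $B(c_j,z)$ lies in $D$ only if $z=\ell_j$ for some $\ell\in c_j$. By Lemma~\ref{lem:disjoint}, it suffices to show that $\varphi$ is satisfiable iff $k$ of these sets are pairwise disjoint.

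\medskip
($\Rightarrow$) Fix a satisfying assignment. For each $j$, choose $X(\ell,j)$ for every false literal $\ell$, and $Y(\ell,j)$ for one true literal $\ell\in c_j$. These $k$ matches have distinct $A$-facts. They have distinct $B$-facts, because each $c_j$ is used once and, for the false literal $\ell$ of a variable, $\ell_1,\ldots,\ell_m$ are distinct. They have distinct $C$-facts, because the literals used for any fixed $j$ are distinct.

\medskip
($\Leftarrow$) Suppose that $k$ pairwise disjoint matches are chosen. Each contains one of the $k$ $A$-facts, so every $A$-fact is used exactly once. In particular, for all $v$ and $j$, exactly one of $X(v,j)$ and $X(\neg v,j)$ is chosen.

The sets $X(\neg v,j)$ and $X(v,j+1)$ share the fact $B(v,v_{j+1})$. So if $X(\neg v,j)$ is chosen, then so is $X(\neg v,j+1)$. Going around the cycle, we see that one literal $\ell\in\{v,\neg v\}$ has $X(\ell,j)$ chosen for all $j$. Make that literal false and its complement true.

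Finally, consider a clause $c_j$. The fact $A(c_j,j)$ is used by some chosen $Y(\ell,j)$ with $\ell\in c_j$. This set shares $C(j,\ell_j)$ with $X(\ell,j)$, so $X(\ell,j)$ is not chosen, and $\ell$ is true. Hence every clause is satisfied.\qed

\section{Proofs of Section~\ref{sec:two}}\label{app:two}

\subsection{Proof of Proposition~\ref{pro:two}}

We use the following theorem of Apollonio and Seb\H{o}~\cite{AS09}. Given an undirected graph with at least $k$ edges and a convex function $f_u:\mathbb{N}\to\mathbb{Z}$ for each vertex $u$, one can find in polynomial time a set $F$ of exactly $k$ edges that minimizes $\sum_u f_u(\deg_F(u))$.

Let $Q=(\Sigma,R)$, and let $(D,\bar t,k)$ be an input. If $R$ occurs in the body of the rule, then every node labeled with an $R$-fact needs a child labeled with an $R$-fact. No finite proof tree of $R(\bar t)$ exists, and we return \textbf{fail}.

Otherwise, every proof tree of $R(\bar t)$ has depth one. Only leaves can share a label, so every such tree is unambiguous. The explanations have one or two facts, and we list them by trying all assignments of facts of $D$ to the body atoms. If there are fewer than $k$, we return \textbf{fail}.

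Form a graph whose vertices are the facts of $D$ and a new vertex $o$. Represent an explanation $\{\alpha,\beta\}$ with $\alpha\ne\beta$ by the edge $\alpha\beta$, and an explanation $\{\alpha\}$ by the edge $\alpha o$. A set $\mathcal S$ of $k$ explanations then corresponds to a set $F$ of $k$ edges, and conversely. A fact $\alpha$ belongs to $\deg_F(\alpha)$ members of $\mathcal S$. Counting the pairs that it separates gives
\[
\delta(\mathcal S)\ =\ \sum_{\alpha\in D}\deg_F(\alpha)\bigl(k-\deg_F(\alpha)\bigr).
\]
Maximizing $\delta(\mathcal S)$ is therefore the problem above, with the convex functions $f_\alpha(n)=n^2-kn$ for $\alpha\in D$ and $f_o=0$.\qed

\end{document}
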